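\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbbm{1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Distance matrices of sparse random graphs]{On the Invertibility of Distance Matrices of Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $D$ be the shortest-path distance matrix of the Erd\H{o}s--R\'enyi graph $G(n,p)$. Dudarov et al.\ showed that $D$ is invertible with high probability when $p\in(0,1)$ is fixed. In that case the diameter is $2$ and $D$ is an affine function of the adjacency matrix. We prove that $D$ is invertible with high probability whenever $\exp(C\sqrt{\log n\log\log n})\le np\le n-(\log n)^2$, where $C$ is an absolute constant. This includes $p=n^{-\alpha}$ for every fixed $0<\alpha<1$, and it allows the diameter to tend to infinity. In particular, the system $Dx=\one$ that defines Steinerberger's curvature has a unique solution with high probability in this range. We also show that, for fixed $\varepsilon>0$ and $1+\varepsilon\le np\le(1-\varepsilon)\log n$, the system is solvable on the giant component with high probability.
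\end{abstract}

\maketitle

\section{Introduction}

The \emph{distance matrix} of a connected graph $G$ on $n$ vertices is the matrix $D$ whose entry $D_{uv}=d(u,v)$ is the length of a shortest path from $u$ to $v$. Graham and Pollak~\cite{GP} computed its determinant for trees, and Graham, Hoffman and Hosoya~\cite{GHH} reduced the general computation to the blocks of $G$. Many special families have been treated since; see the survey~\cite{AH}.

Steinerberger~\cite{St} defined the curvature of a graph as a solution of $Dx=n\one$, where $\one=(1,\dots,1)^T$, and found that a solution exists in nearly every example he tried. Graphs without a solution have been constructed by Dudarov et al.~\cite{Dud}, Chen and Tsui~\cite{CT}, and Robertson, Southerland and Surya~\cite{RSS}. Dudarov et al.\ asked whether the scarcity of such graphs might be an effect of small $n$. As a first answer, they proved that the distance matrix of $G(n,p)$ is invertible with high probability for fixed $p$.

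For fixed $p$ the graph has diameter $2$ with high probability. Then $D=2J-2I-A$, where $A$ is the adjacency matrix and $J$ is the all-ones matrix, and a theorem of Nguyen~\cite{Ng} on symmetric matrices with independent entries applies. The singularity probability of such matrices is now understood very well~\cite{CJMS,LYY,OAI}. Adjacency matrices are also known to be invertible for sparse random graphs~\cite{CV} and for random regular graphs~\cite{Hu,Me}.

These results do not apply to $D$ once $p$ drops below $n^{-1/2}$, although sparse graphs are where the curvature is used in practice~\cite{MVSJ}. The entries of $D$ are then nonlinear functions of the edges, and they far outnumber the edges. One edge can affect a large number of entries. Deleting a vertex changes the distances between the other vertices, so the matrix cannot be revealed one row at a time. We are not aware of any earlier invertibility result for $D$ in this regime. Here we prove invertibility down to average degree $n^{o(1)}$.

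\section{Main Results}

\subsection{Invertibility beyond diameter two}
Logarithms are natural, and \emph{with high probability} means with probability tending to $1$ as $n\to\infty$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all sufficiently large $n$. If
\[
\exp\big(C\sqrt{\log n\,\log\log n}\big)\le np\le n-(\log n)^2,
\]
then, with probability at least $1-(np(1-p))^{-1/500}$, the graph $G(n,p)$ is connected and its distance matrix is invertible.
\end{theorem}

At the lower end of this range the diameter has order $\sqrt{\log n/\log\log n}$. At the upper end, $(\log n)^2$ cannot be replaced by $c\log n$ with $0<c<1/2$. Indeed, when $n(1-p)=c\log n$ the complement of the graph has two isolated edges with high probability, and this makes $D$ singular, as observed in~\cite{Dud}.

Theorem~\ref{thm:main} comes from a statement over finite fields. A uniformly random symmetric matrix over $\FF_\ell$ has on average just under two kernel vectors, counting the zero vector. Outside an unlikely event, the distance matrix has asymptotically no more.

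\begin{theorem}\label{thm:kernel}
Let $p=p(n)$ satisfy $\log(np)/\sqrt{\log n\log\log n}\to\infty$ and $np\le n-(\log n)^2$. Put $w=np(1-p)$, and let $\ell$ be a prime with $w^{1/400}\le\ell\le2w^{1/400}$. On a possibly enlarged probability space there is an event $\mathcal G$ of probability $1-O(w^{-1/10})$, on which $G(n,p)$ is connected, such that
\[
\EE\big[1_{\mathcal G}\cdot\#\{x\in\FF_\ell^n: Dx=0\}\big]\le2+o(1).
\]
\end{theorem}

Counting kernel vectors modulo a prime is the approach of Wood~\cite{Wo}, Huang~\cite{Hu} and M\'esz\'aros~\cite{Me}. Here it requires showing that $y^TDx$ is equidistributed modulo $\ell$, for most $x$ and $y$, with an error far below $\ell^{-n}$. We obtain this from the Cauchy--Schwarz argument of Babai, Nisan and Szegedy~\cite{BNS}. Kolaitis and Kopparty~\cite{KK} applied that argument to subgraph counts. DeMarco, Kahn and Redlich~\cite{DKR} carried it over to sparse graphs by drawing a larger graph and then tossing fair coins for the edges, and we borrow this device.

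The main work is to find suitable monomials inside the metric. We use cycles of length $2j$, where $j$ is just below the diameter. If two opposite vertices of such a cycle have no other connection of length at most $j$, their distance depends on all $2j$ edges. We show that, typically, no other distance does. We then select many such cycles so that no distance depends on $2j$ edges taken from several of them.

\subsection{The giant component}
Below the connectivity threshold, solvability has a much simpler cause: the number of leaves fluctuates.

\begin{theorem}\label{thm:giant}
Fix $\varepsilon\in(0,1)$ and let $1+\varepsilon\le np\le(1-\varepsilon)\log n$. If $D$ is the distance matrix of the largest component of $G(n,p)$, then $Dx=\one$ has a solution with high probability.
\end{theorem}

Theorem~\ref{thm:giant} does not assert invertibility, and we prove nothing for the densities between it and Theorem~\ref{thm:main}. Our method loses a factor at least exponential in the diameter, so the following appears to need a new idea.

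\begin{quote}
\textbf{Question.} Fix $\varepsilon>0$ and let $1+\varepsilon\le np\le n/2$. Is the distance matrix of the largest component of $G(n,p)$ invertible with high probability?
\end{quote}

\section{Proof of Theorem~\ref{thm:main}}

We prove Theorem~\ref{thm:kernel} first and deduce Theorem~\ref{thm:main} at the end of the section. Throughout, $p$ and $\ell$ are as in Theorem~\ref{thm:kernel} and $n$ is large. Every $o(1)$ depends only on $n$ and $p$.

We need two standard tools besides the inequalities of Chernoff and Hoeffding. Keep each element of a finite set independently with probability $q$. Given a list of subsets $Q_1,Q_2,\dots$, let $X$ count those that are kept entirely. Put $\mu=\EE X$, and let $\Lambda=\sum q^{|Q_i\cup Q_k|}$, summed over $i\ne k$ with $Q_i\cap Q_k\neq\emptyset$. Janson's inequalities \cite[Theorems 2.14 and 2.18]{JLR} give
\begin{equation}\label{janson}
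\PP(X=0)\le e^{-\mu+\Lambda},\qquad \PP(X\le\mu/2)\le\exp\Big(-\frac{\mu^2}{8(\mu+\Lambda)}\Big).
\end{equation}
For upper tails we use high moments, as in~\cite{JOR}.

\begin{lemma}\label{lem:moment}
Suppose that all $|Q_i|\le h$, and that $\sum_{i:\,Q_i\supseteq T}q^{|Q_i\setminus T|}\le M$ for every set $T$, including $T=\emptyset$. Then $\PP\big(X>e(hm+1)^hM\big)\le e^{-m}$ for every integer $m\geq1$.
\end{lemma}

\begin{proof}
Expand $\EE X^m$ and choose the $m$ sets one at a time. Each new set meets the union of the earlier ones in one of at most $(hm+1)^h$ sets $T$. Hence $\EE X^m\le((hm+1)^hM)^m$, and Markov's inequality applies.
\end{proof}

\subsection{Reduction to exponential sums}
Let $\chi(t)=\exp(2\pi it/\ell)$. For $x,y\in\FF_\ell^n$ write $|x|=|\supp x|$ and $\theta_{uv}=x_uy_v+x_vy_u$. Then
\begin{equation}\label{fourier}
\#\{x\in\FF_\ell^n:Dx=0\}=\ell^{-n}\sum_{x,y}\chi(y^TDx),\qquad y^TDx=\sum_{u<v}\theta_{uv}\,d(u,v).
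\end{equation}
We identify a graph $R$ on $n$ vertices with its adjacency matrix.

\begin{definition}
Let $\phi>0$. The graph $R$ is \emph{$\phi$-uniform} if all its degrees are $(1\pm(\log n)^{-2})\phi n$ and $\|R-\phi J\|\le\phi n/(\log n)^2$ in operator norm. A pair $(x,y)$ with $x\ne0$ is then called \emph{rich} if at least $|x|\phi n/100$ ordered pairs $(a,b)$ satisfy $a\in\supp x$, $ab\in R$ and $\theta_{ab}\ne0$.
\end{definition}

\begin{lemma}\label{lem:rich}
Let $R$ be $\phi$-uniform. Let $\beta(x,y)=\beta(y,x)$ have modulus at most $1$, and suppose that $|\beta(x,y)|\le n^{-3|x|}$ whenever $(x,y)$ is rich. Then $\ell^{-n}\sum_{x,y}|\beta(x,y)|\le2+o(1)$.
\end{lemma}

\begin{proof}
We have $100\le\ell\le n$, so there are at most $n^{2s}$ vectors with $|x|=s$. The pairs with $x=0$ or $y=0$ contribute at most $2$, and the rich pairs contribute $o(1)$. By symmetry, it suffices to show that only $o(\ell^n)$ pairs with $1\le|x|\le|y|$ fail to be rich.

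Take such a pair. Let $S=\supp x$ and $s=|S|$, and put
\[
Z=\{b:x_b=y_b=0\},\qquad S_t=\{a\in S:y_a=tx_a\}\quad(t\in\FF_\ell).
\]
For $a\in S_t$ we have $\theta_{ab}=0$ exactly when $b\in Z\cup S_{-t}$. Since $|x|\le|y|$, we have $|S_0|\le|\supp y\setminus S|$, and so $|S_0|\le(n-|Z|)/2$. For $t\ne0$ the sets $S_t$ and $S_{-t}$ are disjoint, and so $|S_t||S_{-t}|\le(|S_t|+|S_{-t}|)(n-|Z|)/4$. Write $R(U,U')=1_U^TR1_{U'}$. Uniformity gives
\[
\sum_tR(S_t,S_{-t})\le\frac{\phi s(n-|Z|)}2+\frac{\phi sn}{(\log n)^2}.
\]
As the pair is not rich, it follows that
\begin{equation}\label{poor}
R(S,Z)\ge\phi s\,(0.48\,n+|Z|/2).
\end{equation}

Suppose $s\ge n/(\log n)^2$. Uniformity gives $R(S,Z)\le\phi s(|Z|+n/\log n)$, so \eqref{poor} forces $|Z|\ge0.9n$. At most $2^n\ell^{0.2n}=o(\ell^n)$ pairs have this property.

Suppose $s<n/(\log n)^2$. Fix $x$, put $\omega=R1_S$, and let $y$ be uniform in $\FF_\ell^n$. Then $R(S,Z)=\sum_{b\notin S}\omega_b1_{\{y_b=0\}}$ has mean at most $0.02\,\phi sn$, and
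\[
\|\omega\|_2\le\phi s\sqrt n+\frac{\phi n\sqrt s}{(\log n)^2}\le\frac{2\phi n\sqrt s}{\log n}.
\]
By Hoeffding's inequality, \eqref{poor} has probability at most $\exp(-s(\log n)^2/10)$. The sum of this bound over $x\neq0$ is $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel} for $p\ge n^{-2/5}$]
Let $\mathcal G$ be the event that the diameter is at most $2$. It fails with probability at most $n^2(1-p^2)^{n-2}$. On $\mathcal G$ the matrix $D$ equals $\widetilde D=2J-2I-A$, so it is enough to bound the expected size of the kernel of $\widetilde D$. Take $R=K_n$, $\phi=1$ and $\beta(x,y)=\EE\chi(y^T\widetilde Dx)$. For $t\ne0$ in $\FF_\ell$ we have $1-\cos(2\pi t/\ell)\ge8/\ell^2$, and hence $|1-p+p\chi(t)|\le\exp(-8p(1-p)/\ell^2)$. For a rich pair, independence of the edges and $w\ge(\log n)^2/2$ give
\[
|\beta(x,y)|\le\exp\big(-|x|w/(25\ell^2)\big)\le n^{-3|x|}.
\]
Now apply \eqref{fourier} to $\widetilde D$ and use Lemma~\ref{lem:rich}.
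\end{proof}

\subsection{Revealing the graph in stages}
From now on $p<n^{-2/5}$. Put $\delta=1/100$ and $\eta=(\log n)^{-10}$. Define $p_0$ and $q=\eta p_0$ by $(1-p_0)(1-q/2)=1-p$. Take independent graphs $G_0\sim G(n,p_0)$ and $H\sim G(n,q)$, and independent fair coins $z_e\in\{0,1\}$. Then
\[
G=G_0\cup\{e\in H:z_e=1\}
\]
has the law of $G(n,p)$ and is contained in $\Gamma=G_0\cup H$. We write $d_0$, $d$ and $d_\Gamma$ for distances in $G_0$, $G$ and $\Gamma$, and $B(u,\alpha)$ for the ball of radius $\alpha$ in $\Gamma$.

Let $\Delta=np_0$, so that $\Delta\sim w$ and $\Delta\le n^{3/5}$. Let $j$ be the largest integer with
\[
\Delta^j\le(1+\delta)\,n\log\Delta,\qquad\text{and put}\qquad\psi=\Delta^j/n,\quad\phi=e^{-\psi}.
\]
Then $1\le j\le2\log n/\log\Delta$. The lower bound on $p$ therefore gives
\[
(\log n)^{O(j)}=\Delta^{o(1)}.
\]
We use this without comment to absorb factors such as $2^{O(j)}$, $j^{O(j)}$ and $\eta^{-O(j)}$. The choice of $j$ also gives
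\begin{equation}\label{params}
\Delta\psi>(1+\delta)\log\Delta,\qquad \phi\ge\Delta^{-1-\delta},\qquad\phi\psi\ge\Delta^{-1-\delta},\qquad\phi n\ge n^{0.49}.
\end{equation}
For the third inequality, treat $\psi\ge1$ and $\psi<1$ separately. For the fourth, note that $\phi\to1$ if $j=1$, while $\Delta^2\le2n\log n$ if $j\ge2$.

Let $R$ be the graph of all pairs with $d_0(u,v)>j$. Call a pair \emph{remote} if $d_0(u,v)>j+1$.

\begin{lemma}\label{lem:typical}
With probability $1-O(\Delta^{-1/10})$, all of the following hold.
\begin{enumerate}
\item[(a)] $R$ is $\phi$-uniform.
\item[(b)] $G_0$ has diameter at most $j+2$. Each vertex lies in at most $n\Delta^{-1-\delta+o(1)}$ remote pairs. There are no remote pairs unless $\Delta^{j+1}\le10n\log n$.
\item[(c)] Each vertex $a$ has at most $\phi n/(\log n)^8$ neighbours $b$ in $R$ with $d_\Gamma(a,b)\le j$.
\item[(d)] $|B(u,\alpha)|\le2\Delta^\alpha$ for all $u$ and all $\alpha\le j$.
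\item[(e)] For $h\le2j$, any two vertices are joined by at most $\Delta^{o(1)}\max(1,\Delta^h/n)$ paths of length $h$ in $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_0\le p'\le(1+\eta)p_0$, which covers both $G_0$ and $\Gamma$. Run a breadth-first search in $G(n,p')$ from a vertex $a$, with layers $L_0,L_1,\dots$. Given the earlier layers, each unreached vertex joins $L_{i+1}$ independently with probability $1-(1-p')^{|L_i|}$. Each use of Chernoff's inequality below fails with probability at most $n^{-10}$.

Since $\Delta^{j-1}\le n\Delta^{-1+o(1)}$, Chernoff's inequality gives $|L_{i+1}|=(1\pm\Delta^{-1/3})np'|L_i|$ for $i\le j-2$. The number of vertices at distance more than $j$ from $a$ is then binomial with mean $(1\pm\Delta^{-1/4})\,n\exp(-(np')^j/n)$. By \eqref{params} and Chernoff's inequality, this number is
\begin{equation}\label{fardeg}
(1\pm\Delta^{-1/5})\,n\exp\big(-(np')^j/n\big).
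\end{equation}
Comparing \eqref{fardeg} for $G_0$ and $\Gamma$ proves (c), because $j\eta\psi=O((\log n)^{-9})$.

For (b), continue the search in $G_0$. We get $|L_j|\ge(1-o(1))n(1-e^{-\psi})$. Each unreached vertex is therefore remote from $a$, independently, with probability at most
\[
\exp\big(-(1-o(1))\min(\Delta\psi,\sqrt\Delta)\big).
\]
This is at most $\Delta^{-1-\delta+o(1)}$, and it is at most $n^{-9}$ if $\Delta\psi>10\log n$. The two claims about remote pairs follow, since $n\Delta^{-1-\delta}\ge n^{1/3}$. If now $d_0(a,b)>j+2$, then the ball of radius $j+1$ about $a$ in $G_0-b$ has at least $n/2$ vertices and contains no neighbour of $b$. This has probability at most $e^{-\Delta/2}$, which proves (b).

The degree condition in (a) is \eqref{fardeg}. For the norm we estimate $\operatorname{tr}R^6$. Fix a closed walk of length $6$ in $K_n$ with $k$ distinct edges. List all paths of length $j$ that join the ends of one of these edges and otherwise avoid the vertices of the walk. The expected number of them in $G_0$ is $k\psi(1-O(j^2/n))$. Suppose that two of these paths share an edge, and that the second has $t$ edges outside the first. Then $1\le t\le j-1$, and the second has at most $t-1$ interior vertices outside the first. Hence $\Lambda\le\Delta^{j-1+o(1)}/n\le\Delta^{-1+o(1)}$. By \eqref{janson}, the walk lies in $R$ with probability at most $(1+\Delta^{-1/2})\phi^k$.

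A walk with fewer than six distinct vertices either traces a tree with at most three edges or has at least as many edges as vertices. Therefore
\[
\EE\operatorname{tr}R^6\le(1+\Delta^{-1/2})(\phi n)^6+O\big(n(\phi n)^3+(\phi n)^5\big)=\big(1+O(\Delta^{-1/2})\big)(\phi n)^6.
\]
When \eqref{fardeg} holds at every vertex, the top eigenvalue of $R$ is $(1\pm\Delta^{-1/5})\phi n$. Apply Markov's inequality to the sum of the sixth powers of the other eigenvalues. With probability $1-O(\Delta^{-1/10})$, they all have modulus at most $\Delta^{-1/60}\phi n$. Since $\|R\one-\phi n\one\|_2\le\Delta^{-1/5}\phi n\|\one\|_2$, the top unit eigenvector is then within $O(\Delta^{-1/5})$ of $\one/\sqrt n$. Thus $\|R-\phi J\|=O(\Delta^{-1/60}\phi n)$, which proves (a).

Part (d) holds because all degrees of $\Gamma$ are at most $(1+2\eta)\Delta$. For (e), fix the two ends and a set $T$ of $h-t$ edges. At most $\Delta^{o(1)}n^{t-1}$ paths of length $h$ contain $T$ if $t\ge1$, and at most one does if $t=0$. Now apply Lemma~\ref{lem:moment} with $m=\lceil(\log n)^3\rceil$.
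\end{proof}

\emph{We now fix a graph $G_0$ satisfying {\rm(a)} and {\rm(b)}.} Let $\mathcal E$ be the set of graphs $H$ for which (c), (d) and (e) hold. This set is closed under deleting edges.

Let $W(u,v)$ be the set of edges that lie on a $u$--$v$ path in $\Gamma$ of length less than $d_0(u,v)$. The distance $d(u,v)$ depends only on the coins of edges in $W(u,v)$. By (b) we always have $\Delta^{d_0(u,v)-1}\le10n\log n$. So for $H\in\mathcal E$, part (e) gives
\begin{equation}\label{junta}
|W(u,v)|\le\Delta^{o(1)}.
\end{equation}
For $H\in\mathcal E$ we also have
\begin{equation}\label{twoballs}
|B(a,\alpha)\cap B(b,\alpha')|\le\Delta^{\alpha+\alpha'+o(1)}/n\qquad\text{if }d_\Gamma(a,b)>j\text{ and }\alpha,\alpha'\le j.
\end{equation}
To see this, take geodesics to $a$ and to $b$ from a vertex $u$ of the intersection. Let their last common vertex be at distance $\tau$ from $u$. It lies on an $a$--$b$ path of some length $h$ with $j<h\le\alpha+\alpha'-2\tau$. By (e) there are at most $\Delta^{h+o(1)}/n$ such paths. By (d), each leaves at most $\Delta^{\tau+o(1)}$ choices for $u$.

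\subsection{Clean frames}

\begin{definition}
A \emph{frame} is a sequence $F=(v_0,\dots,v_{2j-1})$ of distinct vertices with $v_0v_j\in R$. Its \emph{root} is $v_0$, and its \emph{diagonals} are the pairs $v_iv_{i+j}$ with $0\le i<j$. Its edge set $E(F)$ consists of the pairs $v_iv_{i+1}$, with indices modulo $2j$. The frame is \emph{present} if $E(F)\subseteq H$.
\end{definition}

Let $r=|E(F)|$. If $j\ge2$, a frame is a labelled cycle and $r=2j$. If $j=1$, it is a single edge and $r=1$. Put
\[
g=\phi n^{2j-1}q^r,\qquad j^*=\max(1,j-1).
\]
The expected number of present frames with a given root is $(1+o(1))g$. By \eqref{params},
\begin{equation}\label{glarge}
g\ge\Delta^{j^*-\delta-o(1)}.
\end{equation}

\begin{lemma}\label{lem:spread}
For every nonempty set $T$ of edges of $K_n$,
\begin{equation}\label{spread}
\sum_{F:\,E(F)\supseteq T}q^{r-|T|}\le g\,\Delta^{\delta-\min(|T|,j^*)+o(1)}.
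\end{equation}
With probability $1-O(1/n)$, a bound of the same form holds, for all such $T$, for the number of present frames containing $T$.
\end{lemma}

\begin{proof}
By \eqref{glarge}, it suffices to bound the sum by $\Delta^{o(1)}\max(1,g\Delta^{-|T|})$. This is clear if $|T|\geq r$. Otherwise $j\ge2$; put $t=2j-|T|$. There are $\Delta^{o(1)}$ ways to place the vertices of $T$ in the sequence. If $T$ forms $c\ge1$ paths, then $t-c$ positions remain free.

If position $0$ or position $j$ is free, the condition $v_0v_j\in R$ leaves at most $2\phi n^{t-c}$ frames. They contribute at most $2\phi n^{t-1}q^t=g\Delta^{-|T|+o(1)}$. If neither position is free, then $c\ge2$ or $t\le j$, and the contribution is at most $\Delta^t/n^c\le\Delta^{o(1)}$. This proves \eqref{spread}.

For the second claim, apply Lemma~\ref{lem:moment} with $m=\lceil(\log n)^3\rceil$ to the sets $E(F)\setminus T$, where $E(F)\supseteq T$. Then take a union bound over the $n^{O(j)}$ choices of $T$.
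\end{proof}

For any frame $F$, present or not, let $W_F(u,v)$ be the set of edges of $F$ that lie on a $u$--$v$ path in $\Gamma\cup E(F)$ of length less than $d_0(u,v)$. If $F$ is present, then $W_F(u,v)=W(u,v)\cap E(F)$. Let $N_i(F)$ be the number of pairs $uv$ with $|W_F(u,v)|\ge i$.

\begin{definition}
A frame $F$ is \emph{clean} for $H$ if the following hold.
\begin{enumerate}
\item[(F1)] In $G_0\cup(H\setminus E(F))$, distinct vertices of $F$ are at distance at least $j$, and the ends of each diagonal that belongs to $R$ are at distance more than $j$.
\item[(F2)] If $W_F(u,v)=E(F)$, then $uv$ is a diagonal of $F$ and is not remote.
\item[(F3)] $N_i(F)\le\Delta^{\delta+\max(j-i,0)}$ for $1\le i\le r$.
\end{enumerate}
It is \emph{very clean} if, in addition, (F3) holds with the right-hand side halved.
\end{definition}

Both notions depend on $H$ only through $H\setminus E(F)$. The next lemma is the geometric core of the proof.

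\begin{lemma}\label{lem:random}
Fix $H\in\mathcal E$ and a vertex $a$. A uniformly random frame with root $a$ is very clean with probability at least $1-(\log n)^{-6}$.
\end{lemma}

\begin{proof}
The vertex $v_j$ is uniform among the neighbours of $a$ in $R$. At the cost of a factor $2$ in upper bounds, we may treat the vertices other than $v_0$ and $v_j$ as independent and uniform.

Let $\mathcal A$ be the event that (F1) holds with distances measured in $\Gamma$. By (c) and (d), it fails with probability
\[
O\big(j^2\Delta^{j-1}/n+j(\log n)^{-8}\big)=O\big((\log n)^{-7}\big).
\]
On $\mathcal A$, the set $E(F)$ is disjoint from $\Gamma$. Moreover, a path of length at most $j+1$ in $\Gamma\cup E(F)$ meets $E(F)$ in at most one \emph{arc}, that is, one run of consecutive edges. Indeed, two runs would be separated by at least $j$ edges of $\Gamma$.

\emph{Step 1: each pair gives a forest of arcs.} Assume $\mathcal A$, and consider a pair with $W_F(u,v)\ne\emptyset$. Put $k=j+1$ if the pair is remote and $k=j$ otherwise. Thus $\Delta^k\le10n\log n$, and $W_F(u,v)$ is a union of arcs of $u$--$v$ paths of length at most $k$. Choose a minimal family of these arcs with the same union. No arc of the family contains another. So, going around $F$, at most one arc starts and at most one arc ends at each vertex.

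View each arc as a link between its two endpoints. The links form a forest unless some of them close up into a cycle. In that case these arcs cover $E(F)$, so they are the whole family, and we discard a shortest one. Let $L$ be the total length of the arcs that remain. A closed chain has at least two arcs and total length at least $2j$, so
\begin{equation}\label{length}
L\ge\min(|W_F(u,v)|,j).
\end{equation}
If $uv$ is neither remote nor a diagonal, then every arc has length less than $j$. For such a pair,
\begin{equation}\label{length2}
W_F(u,v)=E(F)\quad\text{implies}\quad L\ge j+1.
\end{equation}

Each remaining arc, say of length $h$, gives two conditions. One of its endpoints lies in $B(u,\alpha)$ and the other lies in $B(v,k-h-\alpha)$, for some $0\le\alpha\le k-h$. Keep both conditions for one arc and one condition for each of the others. Since the links form a forest, this can be done so that no vertex of $F$ occurs in two conditions. The positions of the arcs and the form of the kept conditions make up a \emph{pattern}. There are $\Delta^{o(1)}$ patterns.

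\emph{Step 2: counting the pairs that fit a pattern.} Give a condition of radius $\alpha$ the weight $2\Delta^\alpha/n$. The doubly used arc, of length $h$, contributes $4\Delta^{k-h}/n^2$ to the product of the weights. Any other arc, of length $h'$, contributes at most $20\Delta^{-h'}\log n$. The product of all the weights is therefore at most $n^{-2}\Delta^{k-L+o(1)}$.

Consider first the pairs that are not remote. Condition on $v_j$, which we may assume satisfies $d_\Gamma(a,v_j)>j$. The number of pairs $(u,v)$ obeying the conditions at $v_0$ and $v_j$, if there are any, is at most $n^2\Delta^{o(1)}$ times the product of their weights. This follows from (d), or from \eqref{twoballs} when both conditions concern the same one of $u,v$. For each such pair, the other conditions are independent, and each holds with probability at most its weight. So the expected number of pairs that fit the pattern is at most $\Delta^{j-L+o(1)}$.

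If remote pairs exist, then $\phi=1-o(1)$ by (b). At the cost of another factor $2$ we may then treat $v_j$ as uniform too. By (b) and (d), the number of remote pairs obeying the condition at $v_0$, if there is one, is at most $n^2\Delta^{-1-\delta+o(1)}$ times its weight. So the expected number of remote pairs that fit the pattern is at most $\Delta^{j-L-\delta+o(1)}$.

\emph{Step 3: conclusion.} Summing over patterns and using \eqref{length} gives
\[
\EE[1_{\mathcal A}N_i(F)]\le\Delta^{\max(j-i,0)+o(1)}.
\]
By \eqref{length} and \eqref{length2}, the expected number of pairs that violate (F2) on $\mathcal A$ is at most $\Delta^{-\delta+o(1)}$. Markov's inequality completes the proof.
\end{proof}

We need the corresponding statement for present frames, at all roots at once.

\begin{lemma}\label{lem:present}
The following event has probability $O(1/n)$: $H\in\mathcal E$, the second conclusion of Lemma~\ref{lem:spread} holds, and some vertex is the root of more than $g/(\log n)^4$ present frames that are not clean.
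\end{lemma}

\begin{proof}
Fix a root $a$ and put $m=\lceil\log n\rceil$. For a tuple $(F_1,\dots,F_m)$ of edge-disjoint frames with root $a$, let $U$ be the union of their edge sets. Let $Y$ count the tuples for which $U\subseteq H$ and no $F_i$ is very clean for $H\setminus U$.

The graphs $H\cap U$ and $H\setminus U$ are independent, and $H\in\mathcal E$ implies $H\setminus U\in\mathcal E$. Also, $\PP(H\cap U=\emptyset)=(1-q)^{rm}\ge1/2$. Hence one tuple contributes to $\EE[1_{\mathcal E}Y]$ at most
\begin{multline*}
q^{rm}\,\PP\big(H\setminus U\in\mathcal E,\ \text{no $F_i$ is very clean for }H\setminus U\big)\\
\le2q^{rm}\,\PP\big(H\in\mathcal E,\ \text{no $F_i$ is very clean for }H\big).
\end{multline*}
Summing over tuples and applying Lemma~\ref{lem:random} gives $\EE[1_{\mathcal E}Y]\le2\big(2g/(\log n)^6\big)^m$.

Now suppose that the event in the lemma occurs at $a$, with $N>g/(\log n)^4$ present frames that are not clean. Draw $m$ of them independently and uniformly. By Lemma~\ref{lem:spread}, a given edge lies in a given draw with probability at most $\Delta^{\delta-1+o(1)}$. In particular, the draws are edge-disjoint with probability $1-o(1)$.

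A failure of (F1) or (F2) for a frame $F$ is witnessed by $O(j^2)$ edges, and so is each pair counted by $N_i(F)$. Given one draw $F$, the other draws therefore meet a fixed witness with probability at most $\Delta^{\delta-1+o(1)}$. By Markov's inequality, a bound of the same form holds for the probability that they meet the witnesses of more than half of the pairs counted by $N_i(F)$. So with probability $1-o(1)$, no draw is very clean for $H\setminus U$, and hence $Y\ge N^m/2$.

By Markov's inequality, the event occurs at $a$ with probability at most $4(2/(\log n)^2)^m\le n^{-2}$. Now sum over $a$.
\end{proof}

Let $\mathcal G$ be the event that (a)--(e) hold, that the second conclusion of Lemma~\ref{lem:spread} holds, and that every vertex is the root of at most $g/(\log n)^4$ present frames that are not clean. This event is determined by $G_0$ and $H$. Its unconditional probability is $1-O(\Delta^{-1/10})$, and on it $G$ is connected.

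\subsection{The exponential sum}
Keep $G_0$ fixed, and fix a pair $(x,y)$ that is rich for $R$. Let $S=\supp x$ and $s=|S|$. For a frame $F$, let $\Phi(F)\in\FF_\ell$ be the sum of $\theta_{uv}$ over those diagonals $uv$ of $F$ that belong to $R$.

\begin{lemma}\label{lem:phase}
With probability at least $1-\exp(-s\sqrt\Delta)$, at least $2sg/(\log n)^2$ present frames have their root in $S$ and satisfy $\Phi(F)\ne0$.
\end{lemma}

\begin{proof}
We first show that a uniformly random frame with root in $S$ has $\Phi\ne0$ with probability at least $1/(500j)$. Up to an error $O(j^2/n)$ in total variation, $\Phi$ is a sum $\Theta_0+\dots+\Theta_{j-1}$ of independent terms, one for each diagonal. Richness gives $\PP(\Theta_0\ne0)\ge1/200$, which settles the case $j=1$. For $i\ge1$, the term $\Theta_i$ is $\theta_{uv}R_{uv}$ with $u,v$ independent and uniform.

Let $j\ge2$. If $\Theta_1$ takes no value with probability above $1-1/(400j)$, then neither does the sum, and we are done. Otherwise let $t$ be such a value. Then $\Theta_1=\dots=\Theta_{j-1}=t$ with probability at least $1-1/400$. If $t=0$, the sum is nonzero with probability at least $1/400$.

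If $t\ne0$, then all but $n^2/800$ ordered pairs lie in $R$ and have $\theta_{uv}=t$. Since $\theta_{uv}=0$ for $u,v\notin S$, this forces $s\ge0.9n$, and hence $\PP(\Theta_0=t)\ge0.99$. The sum then equals $jt$ with probability at least $0.98$, and $jt\ne0$ because $\ell>j$.

The number of present frames in the statement thus has mean $\mu\ge4sg/(\log n)^2$. By \eqref{spread}, $\Lambda\le\mu\cdot2^rg\Delta^{\delta-1+o(1)}$. By \eqref{janson} and \eqref{glarge}, this number is below $\mu/2$ with probability at most $\exp(-s\Delta^{1-\delta-o(1)})$.
\end{proof}

\begin{lemma}\label{lem:select}
Suppose that $\mathcal G$ and the event of Lemma~\ref{lem:phase} hold. Then there is a family $\mathcal F$ of at least $s\Delta^\delta/2$ edge-disjoint, present, clean frames with $\Phi\ne0$ that has the following property. If $W(u,v)$ contains at least $r$ edges of frames in $\mathcal F$, then it contains $E(F)$ for some $F\in\mathcal F$.
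\end{lemma}

\begin{proof}
There are $N\ge sg/(\log n)^2$ present clean frames with $\Phi\ne0$. Select each of them independently with probability $s\Delta^\delta/N$. This is at most $\Delta^{\delta+o(1)}/g$, which is less than $1$ by \eqref{glarge}. By Lemma~\ref{lem:spread}, the expected number of selected frames that contain a given nonempty edge set $T$ is at most $\Delta^{2\delta-\min(|T|,j^*)+o(1)}$. In particular, the expected number of pairs of selected frames that share an edge is $o(s\Delta^\delta)$.

Fix $uv$ and $t\ge1$, and sum the same bound over the subsets of $W(u,v)$ of size $\min(t,j^*)$. By \eqref{junta}, the expected number of selected frames with at least $t$ edges in $W(u,v)$ is at most
\begin{equation}\label{share}
\Delta^{-(1-3\delta)\min(t,j^*)}.
\end{equation}

A \emph{conflict} consists of a pair $uv$, integers $t_1\ge\dots\ge t_h\ge1$ with $h\ge2$ and sum $r$, and distinct selected frames $F_1,\dots,F_h$ with $|W(u,v)\cap E(F_i)|\ge t_i$ for all $i$. Fix the integers, in one of at most $2^r$ ways, and condition on $F_1$ being selected. Count the pairs $uv$ by (F3) and the other frames by \eqref{share}. If $t_1\ge j$, the expected number of conflicts is at most $\Delta^{\delta-(1-3\delta)}$. If $t_1<j$, then every $t_i\le j^*$, and the expected number is at most
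\[
\Delta^{\delta+j-t_1}\cdot\Delta^{-(1-3\delta)(2j-t_1)}\le\Delta^{\delta-(1-6\delta)j}.
\]
In total, the expected number of conflicts is $o(s\Delta^\delta)$.

Remove one frame from each conflict and from each pair of frames that share an edge. On average $(1-o(1))s\Delta^\delta$ frames remain, so some outcome leaves at least $s\Delta^\delta/2$. Any $r$ edges of the remaining frames that lie in one set $W(u,v)$ belong to a single frame, since otherwise they would give a conflict.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel} for $p<n^{-2/5}$]
Fix $G_0$ and a rich pair $(x,y)$ as above, and let $H$ and $\mathcal F$ be as in Lemma~\ref{lem:select}. Condition on the coins of all edges outside the frames of $\mathcal F$. In each frame, give the edges the colours $1,\dots,r$, one colour per edge.

If $W(u,v)$ contains fewer than $r$ coloured edges, then $d(u,v)$ does not depend on the coins of some colour. Otherwise $W(u,v)\supseteq E(F)$ for some $F\in\mathcal F$. By (F2), $uv$ is then a diagonal of $F$ and is not remote. By (F1) we have $d_\Gamma(u,v)=j$, so $d_0(u,v)=j+1$ and $uv\in R$. Conversely, every diagonal of $F$ that lies in $R$ satisfies $W(u,v)\supseteq E(F)$.

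For such a diagonal, (F1) shows that every $u$--$v$ path of length at most $j$ in $\Gamma$ stays inside $F$. If $j\ge2$ and $P,P'$ are the two halves of the cycle between $u$ and $v$, then
\[
d(u,v)=j+1-\prod_{e\in P}z_e-\prod_{e\in P'}z_e+\prod_{e\in E(F)}z_e.
\]
If $j=1$, then $d(u,v)=2-z_{uv}$. In both cases \eqref{fourier} gives
\[
y^TDx=\pm\sum_{F\in\mathcal F}\Phi(F)\prod_{e\in E(F)}z_e+f_1(z)+\dots+f_r(z),
\]
where $f_i$ does not depend on the coins of colour $i$.

As in~\cite{BNS}, apply the Cauchy--Schwarz inequality once for each colour. The $i$th application duplicates the coins of colour $i$ and removes $f_i$. With $z'$ an independent copy of $z$, we obtain
\begin{align*}
\big|\EE_z\chi(y^TDx)\big|^{2^r}&\le\prod_{F\in\mathcal F}\EE\,\chi\Big(\pm\Phi(F)\prod_{e\in E(F)}(z_e-z'_e)\Big)\\
&=\prod_{F\in\mathcal F}\Big(1-2^{-r}\Big(1-\cos\frac{2\pi\Phi(F)}\ell\Big)\Big)\le\exp\Big(-\frac{8|\mathcal F|}{2^r\ell^2}\Big).
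\end{align*}
We have $|\mathcal F|\ge s\Delta^\delta/2$, $4^r=\Delta^{o(1)}$ and $\ell^2=O(\Delta^{\delta/2})$. It follows that $|\EE_z\chi(y^TDx)|\le\exp(-s\Delta^{\delta/3})$.

Put $\beta(x,y)=\EE[1_{\mathcal G}\,\chi(y^TDx)\mid G_0]$, which is symmetric in $x$ and $y$. Together with Lemma~\ref{lem:phase}, the last estimate shows that every rich pair satisfies
\[
|\beta(x,y)|\le\exp(-s\sqrt\Delta)+\exp(-s\Delta^{\delta/3})\le n^{-3s}.
\]
Apply Lemma~\ref{lem:rich} and \eqref{fourier}, and average over $G_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any sequence $p(n)$ as in Theorem~\ref{thm:kernel}, and choose $\ell$ by Bertrand's postulate. If $\det D=0$, then $D$ has at least $\ell$ kernel vectors over $\FF_\ell$. So for large $n$, the probability that $G$ is disconnected or $D$ is singular is at most
\[
O(w^{-1/10})+3/\ell\le w^{-1/500}.
\]
If Theorem~\ref{thm:main} failed for every $C$, we could choose counterexamples with $C\to\infty$ and $n\to\infty$. They would form a sequence satisfying the hypotheses of Theorem~\ref{thm:kernel} and violating this bound.
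\end{proof}

\section{Proof of Theorem~\ref{thm:giant}}

We use the \emph{curvature index} $\iota(G')\in\mathbb R\cup\{\infty\}$ of a connected graph $G'$, introduced in~\cite{RSS}. We need only the following facts.

\begin{lemma}[{\cite[Lemma 3.2 and Theorem 3.5]{RSS}}]\label{lem:index}
The system $Dx=\one$ of a connected graph $G'$ has no solution if and only if $\iota(G')=0$. Attaching a leaf at any vertex increases $\iota$ by $1/2$, where $\infty+1/2=\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:giant}]
Let $G\sim G(n,p)$ and fix a set $U$ of $\lfloor n/\log n\rfloor$ vertices. Let $K$ be the largest component of $G-U$, with ties broken by a fixed rule. There is $c=c(\varepsilon)>0$ such that, with high probability, $|K|\ge cn$ and $K$ lies in the largest component of $G$; see \cite[Chapter 5]{JLR}.

Let $L$ be the set of vertices of $U$ that are either isolated in $G$ or are leaves attached to $K$. Each vertex is isolated with probability $(1-p)^{n-1}\ge n^{\varepsilon-1}/2$. Chebyshev's inequality therefore gives $|L|\ge n^{\varepsilon/2}$ with high probability.

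Condition on $L$ and on $G-L$, which determines $K$, and assume that $|K|\ge cn$ and $|L|\ge n^{\varepsilon/2}$. All that is known about the remaining edges is that each vertex of $L$ has no neighbour outside $K$ and at most one in $K$. So the vertices of $L$ are leaves independently, each with odds $|K|p/(1-p)\in[c,2\log n]$. The number $X$ of leaves among them is binomial with variance tending to infinity, and so it takes any given value with probability $o(1)$.

Let $G'$ be the component of $G-L$ that contains $K$. By Lemma~\ref{lem:index}, the component of $G$ that contains $K$ has index $\iota(G')+X/2$. This vanishes for at most one value of $X$.
\end{proof}

\end{document}
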